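# From support inclusion to relaxed divergences: a quadratic law for source samples in domain adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Support inclusion, discrepancy localization and $\beta$-relaxed alignment are three sufficient conditions for domain adaptation. The first constrains only the hypotheses that fit the source exactly, whereas the other two also constrain those that fit it approximately. We ask how many more source examples this takes, for a fixed pair of domains and with no assumption on the capacity of the class. The answer is quadratic. For binary losses and fixed $\beta$, the expected relaxed discrepancy on $N$ examples lies between a filtered support discrepancy on $N$ examples and the same quantity on $n$ examples plus $O((n+\sqrt{\log N})/\sqrt N)$. Affine classifiers show that the term $n/\sqrt N$ is necessary. The underlying result holds for any hereditary family of samples. It also gives a quantitative form of Talagrand's Glivenko–Cantelli theorem and an improved bound for testing independent sets in hypergraphs.

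## 1 Introduction

Bounds on the target risk in Domain Adaptation (DA) usually contain a divergence between the feature marginals (Ben-David et al., 2010). Since equality of the marginals is often too much to ask, weaker conditions have been proposed. Wu et al. (2019) let the source be inflated by a factor $1+\beta$. Zhang et al. (2020) keep only the hypotheses with small source risk. Saito et al. (2018) and Tong et al. (2022) work with supports.

Dhouib and Maghsudi (2022) describe all three conditions with one object, the Integral Measure Discrepancy (IMD). They show that relaxation is the Lagrange dual of localization, and that support inclusion corresponds to localization at radius zero. Their analysis concerns populations. On a sample, the conditions differ in a further way: at a positive radius, or a finite $\beta$, a hypothesis may disregard some source examples, and these are chosen after the sample is seen.

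Suppose then that $n$ source examples are enough for the support condition. How many are needed for the other two? Worst-case theory does not distinguish them, since it charges the VC dimension in each case. For given domains, $n$ may be far below that dimension, which may even be infinite.

Our contributions are the following.

- We prove that discarding examples after seeing $N$ of them can be imitated, on $n$ examples, by a rule fixed in advance. If the rule may fail with probability $\delta$, it discards an additional fraction $O(n^2/(\delta N))$, besides the usual sampling error.
- We deduce that empirical localized and relaxed discrepancies are governed by support discrepancies on about $\sqrt N$ examples. The leading error is $n/\sqrt N$, and it is attained. The closest earlier tools lead to $n/N^{1/4}$ (Blanc and Valiant, 2025) or, up to logarithms, $(n/\sqrt N)^{2/3}$ (Campos and Samotij, 2024).
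- We show that a failure of uniform convergence at $N$ examples is always witnessed by a $\beta$-admissible distribution whose samples of size about $\sqrt N$ are typically shattered. This quantifies a theorem of Talagrand (1987).
- We improve the bound of Grigorescu et al. (2026) for testing independent sets of density $\rho$ in $q$-uniform hypergraphs by a factor $(q-1)^2/\rho^2$, logarithms aside.

**Outline of the paper.** Section 2 fixes the notations. Section 3 contains the general result, and Section 4 applies it to the IMD. Section 5 treats particular classes, and Section 6 establishes tightness. Earlier work is discussed in Section 7. The proofs are in the appendix.

## 2 Problem setup and notations

Let $\mathcal S$ and $\mathcal T$ be the source and target feature marginals on a measurable space $\mathbb X$. They need not have densities, so $\mathcal T$ may be the empirical measure of a fixed target sample. We write $\mathcal Qf=\int f\,d\mathcal Q$. The source sample $X_1,\dots,X_N$ is i.i.d. from $\mathcal S$, with empirical measure $\mathcal S_N$.

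Unless stated otherwise, $\mathbb F$ is a class of measurable $\{0,1\}$-valued functions containing $0$. We take it countable to avoid measurability questions. The main examples are the error indicators of a hypothesis space $\mathbb H$ and its disagreement class $\mathbb H\Delta\mathbb H$. Following Dhouib and Maghsudi (2022),
$$\operatorname{IMD}_{\mathbb F}(\mathcal Q_1,\mathcal Q_2)=\sup_{f\in\mathbb F}\ \mathcal Q_1f-\mathcal Q_2f ,$$
and localization at radius $\epsilon$ restricts the supremum to the subclass $\mathbb F_\epsilon$ where $\mathcal Q_2f\le\epsilon$. A probability $\mathcal Q$ is $\beta$-admissible if $\mathcal Q\le(1+\beta)\mathcal S$. For $\beta\ge0$ we set
$$B=1+\beta,\qquad D_N=\mathbb E\,\operatorname{IMD}_{\mathbb F}(\mathcal T,B\mathcal S_N).$$
Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line.

**Definition 1 (Support discrepancy).** For a finite tuple $\mathbf x$ of points of $\mathbb X$,
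$$\Sigma(\mathbf x)=\sup\{\mathcal Tf:\ f\in\mathbb F,\ f(x_i)=0\text{ for all }i\}.$$

This is the IMD between $\mathcal T$ and the empirical measure of $\mathbf x$, localized at radius zero.

## 3 Role of the moment at which examples are discarded

We first formalize discarding without looking at the rest of the sample.

**Definition 2 (Filter).** A filter is a measurable map $w:\mathbb X\to[0,1]$, and its cost is $\operatorname{cost}(w)=\mathcal S(1-w)$. The filtered sample $\mathbf X_n^w$ is obtained by drawing $n$ independent points from $\mathcal S$ and retaining each point $x$ independently with probability $w(x)$.

**Definition 3 (Hereditary family).** A measurable family $\mathcal I$ of finite tuples is hereditary if it is closed under permuting and deleting entries.

For instance, $\{\mathbf x:\Sigma(\mathbf x)>\tau\}$ is hereditary for every $\tau$. All our upper bounds come from the next statement.

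**Proposition 4 (Discarding in advance).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal I$ be hereditary, $n,N\ge1$, $\epsilon\in[0,1]$, $\delta\in(0,1]$ and $u\ge1$. Let $p\in(0,1]$ satisfy $p\ge\min(\epsilon,1-\epsilon)$, and assume that*
$$\kappa:=\frac{p\log^2(e/p)\,n^2}{\delta N}+\sqrt{\frac{u}{pN}}\ \le\ \frac1{C_0}.\tag{1}$$
*Suppose that, with probability at least $e^{-u}$, deleting at most $\epsilon N$ entries of $(X_1,\dots,X_N)$ can produce a member of $\mathcal I$. Then some filter $w$ satisfies*
$$\operatorname{cost}(w)\le\epsilon+C_0\,p\,\kappa\qquad\text{and}\qquad\mathbb P(\mathbf X_n^w\in\mathcal I)\ge1-\delta .$$

No measure of the complexity of $\mathcal I$ appears. The second term of $\kappa$ is the ordinary relative fluctuation of a frequency. The first is the price of choosing the deletions afterwards.

The proof labels each example as kept or deleted, and reveals labeled examples until the remaining ones look independent. Revealing them distorts the feature marginal, and correcting the distortion directly would cost about $n/\sqrt{\delta N}$. We instead mix the final conditional law with an earlier one, chosen so that the distortion is bounded by a small multiple of the overlap between the two labels. Where the labels overlap, a filter can retain more mass at little risk. This gain absorbs most of the correction.

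## 4 Relating support inclusion, localization and relaxation

The contrapositive of Proposition 4, for $\mathcal I=\{\Sigma>\tau\}$, passes from radius zero to a positive radius.

**Corollary 5.** *Let $\epsilon\in(0,1]$ and assume (1) with $p=\epsilon$. Suppose that every filter of cost at most $(1+C_0\kappa)\epsilon$ satisfies $\mathbb P(\Sigma(\mathbf X_n^w)\le\tau)>\delta$. Then, with probability at least $1-e^{-u}$, every $f\in\mathbb F$ with $\mathcal S_Nf\le\epsilon$ has $\mathcal Tf\le\tau$. In particular, $\operatorname{IMD}_{\mathbb F_\epsilon}(\mathcal T,\mathcal S_N)\le\tau$.*

To reach the relaxed IMD, we turn the constraint on the cost into a penalty.

**Definition 6 (Filtered support discrepancy).**
$$\Gamma_n=\sup_w\ \mathbb E\,\Sigma(\mathbf X_n^w)-B\operatorname{cost}(w).$$

The sequence $\Gamma_n$ is nonnegative and nonincreasing. It involves only functions that vanish on the retained examples.

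**Proposition 7 (Quadratic law).** *For all $n\ge1$, $N\ge3$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$\operatorname{IMD}_{\mathbb F}(\mathcal T,B\mathcal S_N)\le\Gamma_n+\mathcal E,\qquad \mathcal E=C\left(\frac{n\log(eB)}{\sqrt{BN}}+\sqrt{\frac{B(u+\log N)}{N}}\right).\tag{2}$$
*Moreover,*
$$\operatorname{IMD}_{\mathbb F}(\mathcal T,B\mathcal S)\le\Gamma_N\le D_N\le\Gamma_n+C\left(\frac{n\log(eB)}{\sqrt{BN}}+\sqrt{\frac{B\log N}{N}}\right).\tag{3}$$

It follows that $D_N$ and $\Gamma_N$ have the same limit, whether or not uniform convergence holds. To compare sample sizes, let $n(t)$ and $N(t)$ be the first indices at which $\Gamma$ and $D$ are at most $t$. For $\gamma\in(0,1]$,
$$n(t)\le N(t),\qquad N(t+\gamma)\le C_\beta\,\frac{n(t)^2+\log(e/\gamma)}{\gamma^2},$$
where $C_\beta$ depends only on $\beta$. Thus $n(t)^2$ takes the place of the VC dimension in the classical estimate.

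The filters cannot be omitted. Take $\beta=0$ and $\mathcal T=\delta_{x_0}$. Let $\mathcal S$ put mass $1/10$ on $x_0$ and spread the rest uniformly over $M\gg N$ other points. Let the nonzero members of $\mathbb F$ equal $1$ except on at most $N$ of those $M$ points. The population IMD is at most $N/M$, and the unfiltered support discrepancy has mean $0.9^n$. Yet $D_N\ge0.9$.

The per-class relaxation is covered for any fixed splitting. Indeed, $\mathcal S+\sum_k\beta_k\mathcal S_{\mathbb X|k}$ equals $1+\sum_k\beta_k$ times a reweighted source, and Proposition 7 applies to samples from that source.

## 5 Some implications for specific classes

### 5.1 Disagreement classes: revisiting the $\mathbb H\cdot\mathbb H$-support

Let $\mathbb H$ be a countable class of multi-class classifiers and $\mathbb F=\mathbb H\Delta\mathbb H$. For the $0$–$1$ loss, write $\mathfrak L_{\mathcal T}(h)$ for the target risk, $\mathfrak L_{\mathcal T}(g,h)$ for the target disagreement and $\hat{\mathfrak L}_{\mathcal S}(h)$ for the empirical source risk.

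**Corollary 8.** *With probability at least $1-e^{-u}$, every classifier $g$ satisfies*
$$\mathfrak L_{\mathcal T}(g)\le\inf_{h\in\mathbb H}\big[\mathfrak L_{\mathcal T}(g,h)+B\hat{\mathfrak L}_{\mathcal S}(h)\big]+\Gamma_n+\inf_{h\in\mathbb H}\big[\mathfrak L_{\mathcal T}(h)+B\hat{\mathfrak L}_{\mathcal S}(h)\big]+\mathcal E .$$

The first term is an empirical source-guided uncertainty. Here $\Sigma(\mathbf x)$ is at most the target mass outside the $\mathbb H\cdot\mathbb H$-support of $\mathbf x$ (Dhouib and Maghsudi, 2022). So if small filtered samples cover the target in this sense, one obtains a guarantee even for classifiers that make mistakes on the source.

### 5.2 Bounded functions: revisiting real-valued discrepancies

Let $\mathbb F$ now be a countable class of $[0,1]$-valued functions containing $0$. After rescaling and passing to a dense subclass, this includes the Lipschitz case on a compact space, where the IMD is a partial transport cost. The filter is replaced by a tolerance fixed in advance:
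$$\Gamma'_n=\sup_{\phi:\mathbb X\to[0,1]}\ \mathbb E\sup\{\mathcal Tf:\ f\in\mathbb F,\ f(X_i)\le\phi(X_i)\text{ for }i\le n\}-B\,\mathcal S\phi .$$

**Corollary 9.** *For $n\ge1$ and $N\ge3$,*
$$\Gamma'_N\le D_N\le\Gamma'_n+C\left(\frac{Bn^2\log^2(eB)}{N}\right)^{1/4}+C\sqrt{\frac{B\log N}{N}} .$$

The threshold is again quadratic. We do not claim that the exponent $1/4$ is optimal.

### 5.3 Classes of sets: revisiting the Glivenko–Cantelli problem

Talagrand (1987) proved that if a class of sets is not Glivenko–Cantelli, then it shatters almost every finite sample from some set of positive measure. The following is a finite-sample counterpart for binary $\mathbb F$.

**Corollary 10.** *Let $\gamma=\mathbb E\sup_{f\in\mathbb F}|\mathcal Sf-\mathcal S_Nf|>0$ and $\delta\in(0,1]$. For every integer $m$ with*
$$1\le m\le \frac{c\,\gamma\sqrt{\delta N}}{\log(e/\gamma)},$$
*there is a probability $\mathcal Q\le C\gamma^{-2}\mathcal S$ such that $m$ independent points from $\mathcal Q$ are distinct and shattered by $\mathbb F$ with probability at least $1-\delta$.*

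The range of $m$ is optimal up to the logarithm. For all subsets of $M$ equally likely points, with $2\le M\le N$, one has $\gamma\asymp\sqrt{M/N}$. The birthday bound then forces $m\le C(1+\sqrt{\delta M})$ when $\delta\le1/2$.

### 5.4 Independent sets: revisiting hypergraph testing

Consider a $q$-uniform hypergraph on $V$, with $q\ge2$ and $\rho|V|$ an integer. It is $\xi$-far from having an independent set of density $\rho$ if every set of $\rho|V|$ vertices spans at least $\xi|V|^q$ edges. We may assume $0<\xi\le\rho^q/q!$.

**Corollary 11.** *Hypergraphs with an independent set of density $\rho$ can be distinguished from $\xi$-far ones, with error probability at most $1/4$, by inspecting the hypergraph induced on*
$$O\left(\frac{q\,\rho^{2q-1}\log^2(e/\rho)}{((q-1)!)^2\,\xi^2}\right)$$
*random vertices. The implied constant is absolute.*

The best earlier bound we know is $\tilde O\big(q\rho^{2q-3}/(((q-2)!)^2\xi^2)\big)$, by Grigorescu et al. (2026). For graphs, Corollary 11 removes the logarithms of $1/\xi$ from the bound $\tilde O(\rho^3/\xi^2)$ of Blais and Seth (2023).

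## 6 An illustration with affine classifiers

In $\mathbb R^{k+1}$, let the source put mass $1/(2Bk)$ on each of $\pm e_1,\dots,\pm e_k$, and the remaining mass on $e_{k+1}$. Let the target be the point mass at the origin. All points have the same label. The error indicators of affine classifiers are then indicators of halfspaces, and we let $\mathbb F$ consist of $0$ and those with rational coefficients.

**Proposition 12 (Tightness).**

1. *Let $n\ge16B$ and $k=\lfloor n^2/(16B^2)\rfloor$. For every $N\ge n^2/B$,*
$$D_N\ge\Gamma_n+\frac{n}{23\sqrt{BN}} .$$
2. *Let $n\ge2$ and $\delta\le1/2$. Suppose that $k=n^4/(2^{16}B^3\delta^2N)$ is an integer in $[\max(64,n/B),\,N/B]$. Take $\mathcal I=\{\Sigma=1\}$, $p=1/B$ and $u=1$. The deletion hypothesis of Proposition 4 holds for some $\epsilon\le p$, while every filter with $\mathbb P(\mathbf X_n^w\in\mathcal I)\ge1-\delta$ costs at least*
$$\epsilon+2^{-12}\,\frac{p^2n^2}{\delta N}.$$

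For fixed $\beta$ and $n\ge\sqrt{\log N}$, the error in (3) therefore has the optimal order. The dependence of its leading term on $\beta$ is optimal up to $\log(eB)$. The first term of (1) is optimal up to $\log^2(e/p)$.

The reason is easy to see for fixed $\beta$. After about $\sqrt k$ examples the sample contains an antipodal pair, and every exact fit is then correct at the origin. A classifier allowed a constant fraction of errors can discard one point of each such pair until the sample size is of order $k$.

## 7 Related Work

**Exact and approximate fit.** Koehler et al. (2021) study uniform convergence restricted to interpolators in Gaussian linear regression. Hopkins et al. (2022) turn realizable learners into agnostic ones, including for fixed distributions. Their reduction constructs one good learner, whereas a discrepancy must control all hypotheses that nearly fit the sample.

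**Adaptive and oblivious deletion.** Blanc et al. (2022) began the general comparison of adversaries who see the sample with adversaries who do not. Blanc and Valiant (2025) showed that, for deletions, the two agree within $\gamma$ on any test of $n$ subsampled points once $N$ is of order $n^4/\gamma^4$. They also gave a nearly quadratic separation, for support size estimation, whose mechanism is similar to that of Section 6. Their theorem allows arbitrary tests and keeps the budget exact. Proposition 4 is restricted to hereditary tests and determines the trade-off between sample size, budget and failure probability.

Like theirs, our proof starts from correlation rounding (Barak et al., 2011; Raghavendra and Tan, 2012) and bounds the distortion of the marginal by the information in the revealed labels. What we add is the bound on this distortion in terms of the label overlap, and the use of the overlap to cancel it.

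**Containers.** A filter resembles a hypergraph container. On a finite space, Theorem B of Campos and Samotij (2024) gives fingerprints of size about $n^2/\delta$. A union bound then yields an extra cost of order $n/\sqrt{\delta N}$, up to logarithms. For constant parameters, a nearly quadratic threshold can thus already be extracted from their lemma. Proposition 4 replaces that cost by its square, which the optimal rate in (3) and Corollary 11 both require.

Mixing an early and a late conditional law is analogous to the container shrinking lemma of Blais and Seth (2023), which completes a sparse container with a random part of an earlier one. Their lemma concerns graphs, while our constants do not depend on the size of the forbidden configurations.

## 8 Conclusion and future perspectives

On samples, the support condition controls the localized and relaxed conditions, provided it survives filters fixed in advance. The number of source examples is squared in passing from the first to the others, and this is unavoidable.

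We do not know whether the factors $\log(eB)$ and $\log N$ in (3) are needed, nor the optimal rate for real-valued classes. Also, $\Gamma_n$ depends on the unknown source, and we give no efficient procedure for estimating it.

## A Proofs for the different claims

A binomial variable $M$ whose mean is at least an integer $m$ satisfies $\mathbb P(M\ge m)\ge1/2$ (Kaas and Buhrman, 1980). Hence, for a hereditary family and i.i.d. draws independent of $M$, filtered or not,
$$\mathbb P(m\text{ draws give a tuple outside }\mathcal I)\le2\,\mathbb P(M\text{ draws give a tuple outside }\mathcal I).\tag{4}$$

Let $P$ be the law of a pair $(X,Y)\in\mathbb X\times\{0,1\}$ whose parts $\{Y=1\}$ and $\{Y=0\}$ have densities $a$ and $b$ with respect to $\mathcal S$. The label $1$ means "kept". We define the overlap, the distortion and the label entropy by
$$v(P)=\int\min(a,b)\,d\mathcal S,\qquad R(P)=\operatorname{KL}(P^X\|\mathcal S),\qquad H(P)=H(Y\mid X).$$

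### A.1 The main lemma

**Lemma 13.** *Take $\mathcal I,n,N,\epsilon,\delta,u,p$ as in Proposition 4, with its deletion hypothesis. Put $\ell=\log(e/p)$ and $\Lambda=(np\ell)^2/\delta$. In place of (1), assume $u\le\Lambda\le c_0pN$, where $c_0$ is a small absolute constant. Then there is a law $P$ such that:*

*(a) among $n$ independent draws from $P$, the points labeled $1$ form a member of $\mathcal I$ with probability at least $1-3\delta$;*

*(b) $P(Y=0)\le\epsilon+C\Lambda/N$, and one of the two labels has probability at most $4p$;*

*(c) $R(P)\le C\left(\dfrac{\Lambda}{pN}\,v(P)+\dfrac uN\right)$.*

*Proof.* Put $L=np\ell/\delta$, so that $\Lambda=np\ell L$. Since $\Lambda\ge1$, the assumption gives
$$pN\ge1,\qquad n\le c_0N,\qquad nL\le c_0N .$$

**Step 1: states.** Condition the sample on the event in the deletion hypothesis. Choose uniformly a set of exactly $\lfloor\epsilon N\rfloor$ indices whose deletion leaves a member of $\mathcal I$. Such a set exists by heredity. Label these indices $0$ and the others $1$.

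The pairs $Z_i=(X_i,Y_i)$ have a symmetric density, bounded by $e^u$, with respect to $(\mathcal S\otimes\text{counting})^{\otimes N}$. We use the version given by this construction. The less frequent label $y_*$ occurs a deterministic number $m_*\le pN+1\le2pN$ of times.

Let $J=\lfloor N/(4n)\rfloor$. A *state* of index $j\le J$ is a value $z$ of $(Z_1,\dots,Z_{jn})$ with positive marginal density. Given $z$, the remaining pairs are exchangeable and have a bounded density. Under this conditional law, define:

- $P_z$, the law of one remaining pair, and $v_z=v(P_z)$, $R_z=R(P_z)$, $H_z=H(P_z)$;
- $I_z$, the mutual information between one remaining pair and $n$ others;
- $K_z$, the relative entropy of all remaining features with respect to $\mathcal S^{\otimes(N-jn)}$;
- $\chi_z=j+M_z/(np)$, where $M_z$ counts the labels $y_*$ in $z$.

The empty state has $K\le u$ and $\chi=0$. We have $P_z(Y=y_*)=(m_*-M_z)/(N-jn)$. Also, relative entropy with respect to a product measure is superadditive over coordinates. Therefore
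$$v_z\le P_z(Y=y_*)\le4p,\qquad P_z(Y=0)\le\epsilon+\frac{4np\chi_z}{N},\qquad R_z\le\frac{2K_z}{N}.\tag{5}$$

Write $\bar H=H/(p\ell)$ and $\bar I=I/(p\ell)$. Concavity of the binary entropy gives $H_z\le v_z\log(e/v_z)$. With $x=v_z/p\le4$, this yields $\bar H_z\le x(1+\log_+(1/x))\le2x^{2/3}$. Hence
$$\bar H_z\le4,\qquad \bar H_z^{3/2}\le3v_z/p.\tag{6}$$

For $j<J$, let $z'$ be the random state obtained by revealing the next block of $n$ pairs. Then
$$I_z=(H_z-\mathbb EH_{z'})+(\mathbb ER_{z'}-R_z),\qquad \mathbb EK_{z'}\le K_z+nH_z,\qquad \mathbb E\chi_{z'}\le\chi_z+5.\tag{7}$$
The first relation is the chain rule. Its two brackets are $I(Y_N;Z_{\rm block}\mid X_N)$ and $I(X_N;Z_{\rm block})$, so both are nonnegative. For the second, the chain rule gives
$$\mathbb EK_{z'}\le K_z+I(X_{\rm rest};Y_{\rm block}\mid X_{\rm block})\le K_z+H(Y_{\rm block}\mid X_{\rm block})\le K_z+nH_z.$$
The third follows from (5).

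Call $z$ *settled* if $nI_z\le\delta$. For an unsettled state, put
$$t_z=\frac{\delta}{nI_z}<1,\qquad o_z=\frac{t_zv_z}{p}\le4 .$$

**Step 2: the cost of a run.** Fix $s>0$ and a state $z$. Starting from $z$, reveal blocks until the first state $\sigma$ that is settled, or has $o\ge s$, or has index $J$. Before stopping, (6) gives
$$L\bar I>1,\qquad\bar H^{3/2}\le3sL\bar I.\tag{8}$$
Say that a step has type I if the first bracket in (7) is at least $I/2$, and type II otherwise.

Along the run, $\sqrt{\bar H}$ is a supermartingale with values in $[0,2]$. At a step of type I we have $\bar H>0$, and concavity of the square root shows that the expected decrease of $\sqrt{\bar H}$ is at least $\bar I/(4\sqrt{\bar H})$. Thus
$$\mathbb E\sum_{\text{type I}}\bar I/\sqrt{\bar H}\le8 .$$
By (8), at such a step,
$$\bar H\le3sL\,\frac{\bar I}{\sqrt{\bar H}},\qquad 1\le(L\bar I)^{2/3}\left(\frac{3sL\bar I}{\bar H^{3/2}}\right)^{1/3}=(3s)^{1/3}L\,\frac{\bar I}{\sqrt{\bar H}} .$$
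So the sum of $\bar H$ over steps of type I has mean at most $24sL$, and their number has mean at most $12s^{1/3}L$.

The process $R$ is a nonnegative submartingale, whose drift exceeds $\delta/(2n)$ at steps of type II. By (5), the expected number of these steps is at most $4n\,\mathbb EK_\sigma/(\delta N)$. Summing (7) and using $\bar H\le4$, we get
$$\mathbb EK_\sigma\le K_z+24\Lambda s+\frac{16nL}{N}\,\mathbb EK_\sigma .$$
The left side is finite by (7). For $c_0\le1/32$ it follows that
$$\mathbb EK_\sigma\le2K_z+48\Lambda s,\qquad \mathbb E\chi_\sigma\le\chi_z+60Ls^{1/3}+\frac{20n}{\delta N}\,\mathbb EK_\sigma.\tag{9}$$

**Step 3: choosing the starting state.** Let $s_i=1000^i\,u/\Lambda$, so that $s_0\le1$. The empty state has level $0$. For $i\ge1$, say that a state has level $i$ if it is unsettled and
$$o\ge s_i,\qquad K\le1000\Lambda s_i,\qquad\chi\le1000Ls_i^{1/3}.$$
Since $o\le4$, there is a highest level $i$ that is attained, and $s_i\le4$. Fix a state $z$ of that level, and run Step 2 from $z$ with $s=s_{i+1}\le4000$. From now on, probabilities are conditional on $z$.

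We have $K_z\le\Lambda s$ and $\chi_z\le100Ls^{1/3}$. Since $n\Lambda/\delta=nL^2$, (9) gives, for $c_0$ small,
$$\mathbb EK_\sigma\le50\Lambda s,\qquad\mathbb E\chi_\sigma\le160Ls^{1/3}+1000c_0Ls\le200Ls^{1/3}.$$
By Markov's inequality, the event
$$G=\{K_\sigma\le1000\Lambda s,\ \ \chi_\sigma\le1000Ls^{1/3}\}$$
has probability at least $3/4$. On $G$, the index of $\sigma$ is at most $16000L$, which is less than $J$ for $c_0$ small. If $\sigma$ were unsettled, it would therefore have $o_\sigma\ge s$, and hence level $i+1$. So $\sigma$ is settled on $G$.

Put $t=t_z$ if $i\ge1$ and $t=0$ if $i=0$. Define the random law
$$P=(1-t)P_\sigma+tP_z .$$
On $G$, property (b) follows from (5) and $npL\le\Lambda$. Convexity of $R$ and (5) give $R(P)\le C\Lambda s_i/N$. If $i=0$, this bound is $Cu/N$. If $i\ge1$, then $v(P)\ge tv_z\ge ps_i$. In both cases (c) holds on $G$.

**Step 4: independent draws from $P$.** Let $W_1,\dots,W_n$ be the last $n$ pairs, which are never revealed, and let $\mu$ be their law. Let $\mathcal B$ be the set of labeled $n$-tuples whose kept points do not form a member of $\mathcal I$. Heredity gives $\mu(\mathcal B)=0$.

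Fix $A\subseteq\{1,\dots,n\}$. Let $\tilde\mu_\sigma$ equal $P_\sigma^{\otimes A^c}$ on $G$, and the conditional law of $W_{A^c}$ given $\sigma$ outside $G$. Set
$$\nu_A=\mathbb E[\tilde\mu_\sigma]\otimes P_z^{\otimes A}.$$
On $G$, the chain rule bounds the relative entropy of the conditional law of $W_{A^c}$ with respect to $\tilde\mu_\sigma$ by $nI_\sigma\le\delta$. Outside $G$ this relative entropy is zero. By joint convexity, the coordinates in $A^c$ contribute at most $\delta$ to $\operatorname{KL}(\mu\|\nu_A)$.

Each coordinate in $A$ then contributes its mutual information with at most $n-1$ other coordinates, which is at most $I_z$. Since $\mu(\mathcal B)=0$, data processing gives
$$\nu_A(\mathcal B)\le-\log(1-\nu_A(\mathcal B))\le\operatorname{KL}(\mu\|\nu_A)\le\delta+|A|\,I_z .$$

Now let $A$ contain each index independently with probability $t$. The average of $\nu_A$ dominates the measure $\mathbb E[\mathbf 1_GP^{\otimes n}]$. Consequently
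$$\mathbb E[\mathbf 1_GP^{\otimes n}(\mathcal B)]\le\delta+tnI_z\le2\delta .$$
As $\mathbb P(G)\ge3/4$, some outcome in $G$ satisfies (a). ∎

### A.2 Proof of Proposition 4

Apply Lemma 13 with $2n$ in place of $n$, and with the largest $\delta'\le\delta/6$ for which $\Lambda\ge u$. Then
$$\Lambda=\max\big(24(np\ell)^2/\delta,\ u\big)\le24\kappa pN,$$
so the lemma applies when $C_0$ is large. Let $a,b$ be the densities of the resulting law $P$. Write $v=v(P)$ and $R=R(P)$, and set
$$w=\min(1,2a).$$

*Failure probability.* Draw $2n$ pairs from $P$, take the points labeled $1$, and retain each with probability $w/(2a)\le1$. The result has the law of $\mathbf X_{2n}^{w/2}$. By (a) and heredity, it lies outside $\mathcal I$ with probability at most $\delta/2$. It also has the law of $\mathbf X_M^w$ with $M\sim\operatorname{Bin}(2n,1/2)$. By (4), $\mathbb P(\mathbf X_n^w\notin\mathcal I)\le\delta$.

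*Cost.* Let $U=\{a<1/2\}$. Since $1-2a=(1-a-b)+(b-a)$ and $\int(b-a)_+\,d\mathcal S=P(Y=0)-v$,
$$\operatorname{cost}(w)=\int_U(1-2a)\,d\mathcal S\le\mathcal S(U)-P^X(U)+P(Y=0)-v.\tag{10}$$
The Hellinger bound $\int(1-\sqrt{a+b})^2\,d\mathcal S\le R$ implies, for every measurable $E$,
$$\big|\sqrt{\mathcal S(E)}-\sqrt{P^X(E)}\big|\le\sqrt R.\tag{11}$$

If $P(Y=1)\le4p$, then $\mathcal S(U^c)\le8p$. If $P(Y=0)\le4p$, then $P^X(U)\le\mathcal S(U)/2+4p$, and (11) gives $\mathcal S(U)\le C(p+R)$. Applying (11) to $U^c$ in the first case and to $U$ in the second, we obtain
$$\mathcal S(U)-P^X(U)\le C\big(\sqrt{pR}+R\big).$$
By (c), $R\le C(\kappa v+p\kappa^2)$. Since $v\le4p$ and $\kappa\le1$,
$$\mathcal S(U)-P^X(U)\le C\sqrt{p\kappa v}+Cp\kappa\le v+Cp\kappa .$$
The overlap $v$ cancels in (10). Property (b) and $\Lambda/N\le24p\kappa$ then give $\operatorname{cost}(w)\le\epsilon+Cp\kappa$. ∎

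### A.3 Proofs of Corollary 5, Proposition 7 and Corollary 8

Suppose that $\mathcal S_Nf\le\epsilon$ and $\mathcal Tf>\tau$. Deleting the examples where $f=1$ leaves a member of $\{\Sigma>\tau\}$. Corollary 5 is therefore the contrapositive of Proposition 4.

For the first inequality in (3), use the filter $w=1-f$. It has cost $\mathcal Sf$ and satisfies $\Sigma(\mathbf X_N^w)\ge\mathcal Tf$. For the second, apply any filter to $X_1,\dots,X_N$. A function vanishing on the retained points has empirical mean at most the discarded fraction. So the empirical IMD is at least $\Sigma(\mathbf X_N^w)$ minus $B$ times that fraction, and we take expectations. These two inequalities hold for every $N\ge1$.

To prove (2), set
$$p=\frac1B,\qquad\delta=\frac{n\log(eB)}{\sqrt{BN}},\qquad u'=u+\log(N+1).$$
With $u'$ in place of $u$, we have $\kappa=\delta+\sqrt{Bu'/N}$. If $C_0\kappa>1$, then (2) is trivial, because the IMD is at most $1$ and $\Gamma_n\ge0$. Otherwise, for each multiple $\epsilon$ of $1/N$ in $[0,1/B]$, put
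$$\tau_\epsilon=\Gamma_n+B\epsilon+C_0\kappa+2\delta .$$

Suppose that, with probability at least $e^{-u'}$, some $f$ has $\mathcal S_Nf\le\epsilon$ and $\mathcal Tf>\tau_\epsilon$. Then $\tau_\epsilon<1$. Proposition 4 supplies a filter of cost at most $\epsilon+C_0\kappa/B$ with $\mathbb E\Sigma(\mathbf X_n^w)\ge\tau_\epsilon-\delta$. This gives $\Gamma_n\ge\Gamma_n+\delta$, a contradiction.

A union bound over at most $N+1$ values of $\epsilon$ proves (2), since functions with $\mathcal S_Nf>1/B$ contribute negative values to the supremum. Taking $u=\log N$ gives the last inequality in (3).

Finally, on the event (2), all $h,h'\in\mathbb H$ satisfy
$$\mathfrak L_{\mathcal T}(h,h')\le B\hat{\mathfrak L}_{\mathcal S}(h)+B\hat{\mathfrak L}_{\mathcal S}(h')+\Gamma_n+\mathcal E .$$
Insert this in $\mathfrak L_{\mathcal T}(g)\le\mathfrak L_{\mathcal T}(g,h)+\mathfrak L_{\mathcal T}(h,h')+\mathfrak L_{\mathcal T}(h')$ and minimize over $h,h'$ to obtain Corollary 8. ∎

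### A.4 Proof of Corollary 9

If $f\le\phi$ on the sample, then $\mathcal S_Nf\le\mathcal S_N\phi$. Taking expectations gives $\Gamma'_N\le D_N$.

For the upper bound, let $\delta=(Bn^2\log^2(eB)/N)^{1/4}$, which we may assume is at most $1$. Set
$$\eta=\delta/B,\qquad n'=\lceil n/\eta\rceil,\qquad p=1/B,\qquad u=3\log(N+1).$$
With $n'$ in place of $n$, we have $\kappa\le4\delta+\sqrt{Bu/N}$, and we may assume $C_0\kappa\le1$.

Fix a multiple $\epsilon$ of $1/N$ in $[0,1/B]$, and put $\tau=\Gamma'_n+B\epsilon+C_0\kappa+4\delta$. Suppose that, with probability at least $(N+1)^{-2}$, some $f$ has $\mathcal S_Nf\le\epsilon$ and $\mathcal Tf>\tau$. Choose the first such $f$ in an enumeration of $\mathbb F$.

Attach an independent uniform mark $t_i\in[0,1]$ to each example. By Markov's inequality, with conditional probability at least $1/(N+1)$, at most $\epsilon N$ indices have $f(X_i)>t_i$. Apply Proposition 4 on $\mathbb X\times[0,1]$ to the family of tuples on which some $f$ with $\mathcal Tf>\tau$ satisfies $f(x_i)\le t_i$ for all $i$. It gives a filter $w$ of cost at most $\epsilon+C_0\kappa/B$. Define
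$$\phi(x)=\min\Big(1,\ \eta+\int_0^1(1-w(x,t))\,dt\Big).$$

If $\phi(x)<1$, then $\int_0^{\phi(x)}w(x,t)\,dt\ge\eta$. We can therefore select each of the $n'$ draws with probability exactly $\eta$ given its feature, in such a way that a selected draw with $\phi(x)<1$ is retained and has $t\le\phi(x)$. The selected features are $\operatorname{Bin}(n',\eta)$ independent draws from $\mathcal S$. With probability at least $1-\delta$, some $f$ with $\mathcal Tf>\tau$ is at most $\phi$ on all of them.

By (4), the same holds for $n$ draws with probability at least $1-2\delta$. Since $\tau<1$,
$$\Gamma'_n\ge\tau-2\delta-B(\operatorname{cost}(w)+\eta)\ge\Gamma'_n+\delta,$$
a contradiction.

Now take a union bound over $\epsilon$, and round each $\mathcal S_Nf$ up to a multiple of $1/N$. A function whose rounded value exceeds $1/B$ contributes at most $B/N$. We get
$$D_N\le\Gamma'_n+C_0\kappa+4\delta+\frac BN+\frac1{N+1},$$
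which implies the claim. ∎

### A.5 Proof of Corollary 10

We use the standard consequence of chaining and the entropy bound of Dudley (1978). If $\mathcal A\subseteq\{0,1\}^N$ contains $0$ and has VC dimension $d$, then independent random signs $\varsigma_i$ satisfy
$$\mathbb E\max_{a\in\mathcal A}\Big|\sum_i\varsigma_ia_i\Big|\le C\sqrt{dN}.$$
Let $d$ be the random VC dimension of the trace of $\mathbb F$ on the sample. Symmetrization and Jensen's inequality give $\gamma\le C_1\sqrt{\mathbb Ed/N}$, with an absolute constant $C_1\ge1$. Put $\rho=\gamma^2/(2C_1^2)$. Since $d\le N$ and $\mathbb Ed\ge2\rho N$, we have $\mathbb P(d\ge\rho N)\ge\rho$.

Tuples of distinct points shattered by $\mathbb F$ form a hereditary family. Apply Proposition 4 with $\epsilon=1-\rho$, $p=\rho$, $u=\ell=\log(e/\rho)$, $n=\lceil2m/\rho\rceil$ and failure probability $\delta/2$. Then
$$\kappa\le\frac{18m^2\ell^2}{\rho\delta N}+\sqrt{\frac{\ell}{\rho N}} .$$
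The assumption on $m\ge1$ makes this at most $1/(2C_0)$ when $c$ is small. The resulting filter has $\mathcal Sw\ge\rho/2$, so $\mathcal Q=w\mathcal S/(\mathcal Sw)$ satisfies $\mathcal Q\le(2/\rho)\mathcal S$. The filtered sample consists of a binomial number of independent draws from $\mathcal Q$, with mean at least $m$. Inequality (4) concludes. ∎

### A.6 Proof of Corollary 11

Put $\theta=q!\,\xi/\rho^q\le1$, $\ell=\log(e/\rho)$ and $N=\lceil C_2q^3\ell^2/(\rho\theta^2)\rceil$, with $C_2$ a large absolute constant. This is the announced order.

Draw $N$ independent uniform vertices. Accept if at least $\rho'N$ of the draws, counted with multiplicity, lie in one independent set, where $\rho'=\rho-2\sqrt{\rho/N}$. If an independent set of density $\rho$ exists, Chebyshev's inequality gives acceptance with probability at least $3/4$.

Conversely, suppose that the acceptance probability is at least $1/4$. Apply Proposition 4 to the tuples spanning no edge, with $\epsilon=1-\rho'$, $p=\rho$, $u=2$, $n=\lceil2q/\rho\rceil$ and $\delta=\theta/4$. Here
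$$\kappa\le\frac{36q^2\ell^2}{\rho\theta N}+\sqrt{\frac2{\rho N}}\le\Big(\frac{36}{C_2}+\sqrt{\frac2{C_2}}\Big)\frac\theta q .$$
For $C_2$ large, we obtain a filter with $\mathcal Sw\ge\rho(1-\theta/(4q))$. By (4), $q$ independent draws from $w\mathcal S/(\mathcal Sw)$ form an edge with probability at most $\theta/2$. If $\mathcal Sw>\rho$, scale $w$ down to mass $\rho$, which leaves this law unchanged.

Let $\Phi(w)=\sum_e\prod_{x\in e}w(x)$, where the sum runs over the edges. Then $q!\,\Phi(w)/|V|^q\le\rho^q\theta/2$. Raise $w$ to a filter $w'$ of mass exactly $\rho$. This increases the left side by at most $\rho^q-(\mathcal Sw)^q\le\rho^q\theta/4$. Hence $\Phi(w')\le\frac34\xi|V|^q$.

We finish by pipage rounding (Ageev and Sviridenko, 2004). The function $\Phi$ is concave along any direction that moves mass between two coordinates. While two coordinates are fractional, we can thus make one of them integral without increasing $\Phi$. The total mass $\rho|V|$ is an integer, so the process ends at a set of $\rho|V|$ vertices spanning fewer than $\xi|V|^q$ edges. The hypergraph is not $\xi$-far. ∎

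### A.7 Proof of Proposition 12

A halfspace containing the origin contains at least one of $\pm e_j$ for every $j\le k$. Conversely, for any signs $\varsigma_j$, the halfspace $\{\sum_{j\le k}\varsigma_jx_j+x_{k+1}<1/2\}$ contains the origin and misses $e_{k+1}$ and every $\varsigma_je_j$. So $\Sigma$ equals $1$ on source tuples without an antipodal pair, and $0$ on the others.

*Deleting after sampling.* Let $N_j^\pm$ count the occurrences of $\pm e_j$. The least fraction that must be deleted to reach $\{\Sigma=1\}$ is
$$\hat\epsilon=\frac1N\sum_{j\le k}\min(N_j^+,N_j^-),$$
and the empirical IMD is at least $1-B\hat\epsilon$.

In both points of the proposition, $\lambda=N/(Bk)\ge1$. The variable $N_j^+-N_j^-$ has second moment $\lambda$ and fourth moment at most $\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $\mathbb E|N_j^+-N_j^-|\ge\sqrt\lambda/2$. With $\zeta=\sqrt{Bk/N}$, it follows that
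$$\mathbb E\hat\epsilon\le\frac{1-\zeta/2}{2B},\qquad D_N\ge\frac12+\frac\zeta4.\tag{12}$$

*Filtering in advance.* For a filter $w$, let $x=\frac1k\sum_{j\le k}w(e_j)w(-e_j)$. Since $2-a-b\ge1-ab$ on $[0,1]^2$,
$$\operatorname{cost}(w)\ge\frac{1-x}{2B}.\tag{13}$$
Let $\Xi$ count the pairs of draws that are both retained and antipodal, and put $r=1/(2Bk)$. Then $\mathbb E\Xi=n(n-1)kr^2x$. Separating equal, overlapping and disjoint pairs gives
$$\mathbb E\Xi^2\le(1+2nr)\,\mathbb E\Xi+(\mathbb E\Xi)^2 .$$
The second moment inequality yields
$$\mathbb E\Sigma(\mathbf X_n^w)=\mathbb P(\Xi=0)\le\frac1{1+\Theta x},\qquad\Theta=\frac{n(n-1)}{4B^2k+4Bn}.\tag{14}$$

*Point 1.* The assumptions give $\Theta\ge1$. By (13) and (14),
$$\Gamma_n\le\max_{0\le x\le1}\Big(\frac1{1+x}-\frac{1-x}2\Big)=\frac12 .$$
Since $k\ge n^2/(32B^2)$, the claim follows from (12).

*Point 2.* Replacing one example changes $\hat\epsilon$ by at most $1/N$, and changes nothing if the old and new examples both equal $e_{k+1}$. The Efron–Stein inequality gives $\operatorname{Var}\hat\epsilon\le1/(BN)$. By Cantelli's inequality, (12) and $k\ge64$, with probability at least $1/2$,
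$$\hat\epsilon\le\epsilon:=\frac{1-\zeta/4}{2B}.$$
This is the deletion hypothesis with $u=1$.

The choice of $k$ gives $\zeta=n^2/(256B\delta N)$, and $k\ge n/B$ gives $\Theta\ge n^2/(16B^2k)$. If a filter succeeds with probability at least $1-\delta$, then (14) forces $x\le2\delta/\Theta\le\zeta/8$. By (13),
$$\operatorname{cost}(w)\ge\epsilon+\frac{\zeta}{16B}=\epsilon+2^{-12}\,\frac{p^2n^2}{\delta N}.\qquad∎$$
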